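\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\title{Predefined-Time Control of a Perturbed Integrator Chain with a Vanishing, Sign-Changing Control Coefficient:\\ A Sharp Excitation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrier function adaptation can bring a perturbed chain of integrators into a prescribed ellipsoid in a predefined time and hold it there, with no knowledge of the perturbation bound. The theorem of Estrada, P\'erez-Pinacho, Cruz-Ancona and Fridman asks for a control coefficient that is positive and bounded away from zero. This paper obtains the same conclusion, by state feedback with a bounded Lipschitz control signal, for bounded measurable coefficients $\beta$ that may vanish and may reverse sign infinitely often in every time interval. The assumption is that each interval of small length $h$ contains a subinterval on which $|\int\beta|\geq\rho(h)\int|\beta|+\omega(h)$, for given functions $\rho\geq0$ and $\omega>0$. One controller serves all such coefficients if and only if $\limsup_{h\to0}\,(\rho(h)/h+\omega(h)/h^2)=\infty$. Necessity is proved among all deterministic causal controllers with locally bounded, right-continuous control signals. In particular, a bounded periodic coefficient admits a solution for every deadline exactly when it does not vanish on an interval, and one explicit controller covers all nonzero periodic analytic coefficients.
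\end{abstract}

\section{Introduction}

In Lyapunov redesign \cite{Gutman,Leitmann}, the Lyapunov function of a nominal loop supplies a switching variable, and an additional feedback in this variable dominates the matched perturbations. If their size is unknown, the gain of that feedback has to be adapted. For a chain of integrators, Estrada, P\'erez-Pinacho, Cruz-Ancona and Fridman \cite{Estrada} set three goals for such a design:
\begin{enumerate}
\item[(i)] the state enters a prescribed neighborhood of the origin before a given deadline;
\item[(ii)] it remains in a prescribed neighborhood from then on, however large the bounded perturbation is;
\item[(iii)] the control signal is bounded and continuous.
\end{enumerate}
Their main theorem combines a proportional navigation gain with a barrier function gain. The uncertain factor of the control coefficient must lie in $[1-\varepsilon_b,1+\varepsilon_b]$ with $\varepsilon_b<1$. The proof tunes a Riccati parameter to $\varepsilon_b$, and the control jumps when the gains are exchanged.

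Goal (i) is the subject of prescribed-time control, starting from \cite{Song}. Unknown time-varying coefficients are treated in \cite{Ye} and, with prescribed performance after the deadline, in \cite{Golestani}. Both papers assume a coefficient of known sign that is bounded away from zero. The barrier function controllers developed for goal (ii) in \cite{Obeid,Laghrouche21,Cruz} also rely on a known control direction.

An unknown but fixed direction can be handled by gains that probe both signs \cite{Nussbaum}. In this way the funnel controller of Berger, Ilchmann and Ryan \cite{BIR} attains a prescribed accuracy in a prescribed time for any relative degree. For the present plant, its high-gain hypothesis requires a coefficient of one sign that is bounded away from zero. Prescribed performance with sign-switching coefficients is studied by Yang, Zhang and Chai \cite{Yang}.

Coefficients that pass through zero are mainly addressed by high-frequency dither, following Scheinker and Krsti\'c \cite{SK}, who obtain semiglobal practical stability under persistency of excitation. Later dither designs for unknown control directions concern finite-time stability \cite{Mele}, delays and quantitative bounds \cite{Mazenc}, hybrid feedback \cite{Abdelgalil}, and output tracking \cite{Wang}. In this approach the dither frequency must be high enough for the plant at hand. To the best of our knowledge, (i)--(iii) have not been obtained for coefficients that cross zero when no bounds on the uncertainties are available, and it has not been determined how irregular the sign may be.

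This paper addresses both points. Its contributions are the following.
\begin{itemize}
\item Coefficients are grouped into classes $\cB(\rho,\omega)$ by an integral excitation condition, which asks for no sign, continuity or dwell time. Goals (i)--(iii) can be met on such a class if and only if $\rho(h)/h+\omega(h)/h^2$ is unbounded as $h\to0$ (Theorem~\ref{thm:main}).
\item Sufficiency is proved with an explicit controller. Its barrier acts on an auxiliary envelope of the switching variable, and its amplitude \emph{decreases} when that variable approaches the envelope. This limits the harm done by a wrong sign.
\item Necessity holds for all deterministic causal controllers with locally bounded, right-continuous signals. It persists if the coefficient is known to satisfy $2/3\leq|\beta|\leq4/3$ (Proposition~\ref{prop:obstruction}).
\item One fixed choice of gains covers the whole class of \cite{Estrada}, all nonzero periodic analytic coefficients, and certain coefficients that are arbitrary outside a set of times of small density (Corollary~\ref{cor:explicit} and Section~\ref{sec:examples}).
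\item For bounded coefficients that are periodic, uniformly continuous, or have boundedly many sign changes per unit time, feedback needs no more excitation than a control that knows the coefficient and the perturbation in advance (Corollary~\ref{cor:regular}).
\end{itemize}

Several ingredients are borrowed. The Riccati ellipsoids and the switching variable come from \cite{Estrada}. Following an open-loop trajectory that starts at the initial state is a device of integral sliding mode control \cite{Laghrouche07}. Periodic switching functions for unknown control directions appear in \cite{Drakunov}. Two ideas come from mathematical finance: an exposure proportional to the distance from a floor protects that floor \cite{Black}, and a nonconstant continuous path of bounded variation can be exploited without knowing its direction \cite{Vovk}. No result of these papers is used in the proofs.

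Section~\ref{sec:problem} formulates the problem and states two obstructions. The controller and the main theorem are in Section~\ref{sec:main}, examples in Section~\ref{sec:examples}, and conclusions in Section~\ref{sec:conclusion}. Appendix~\ref{app} collects the technical proofs.

\medskip
\noindent\textbf{Notation.} $\R_+=[0,\infty)$, $z_+=\max\{z,0\}$, $\sat(z)=\max\{-1,\min\{1,z\}\}$ and $\sgn(0)=0$. The Lebesgue measure of a set $I\subset\R$ is $|I|$. For $P=P^T>0$, $\|x\|_P=(x^TPx)^{1/2}$, and $\lambda_{\min}(P)$, $\lambda_{\max}(P)$ are the extreme eigenvalues. Solutions are locally absolutely continuous, and differential relations hold almost everywhere (a.e.).

\section{Problem Statement}\label{sec:problem}

The plant is that of \cite{Estrada},
\begin{equation}\label{eq:plant}
\dot x=J_nx+e_n\big[\beta(t)v+f(t)\big],\qquad x(0)=x_0\in\R^n,
\end{equation}
where $e_1,\dots,e_n$ is the standard basis, $J_ne_1=0$ and $J_ne_i=e_{i-1}$ for $i\geq2$. In the notation of \cite{Estrada}, $\beta=1+\delta_b$ is the uncertain factor of the control coefficient and $v=b(t)u$, with $b(t)\geq\underline b>0$ known. We take $v$ as the control signal. If $v$ is bounded, so is $u$, and if $v$ and $b$ are continuous, so is $u$. The state is measured exactly.

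\begin{assum}\label{ass:bounded}
The functions $\beta$ and $f$ are measurable, with $|\beta(t)|\leq\bar\beta$ and $|f(t)|\leq M$ on $\R_+$. The constants $\bar\beta$ and $M$ are unknown.
\end{assum}

This assumption is in force throughout. Fix any $\gamma>0$ and $Q=Q^T>0$. Since $(J_n,e_n)$ is controllable, the Riccati equation
\begin{equation}\label{eq:are}
J_n^TP+PJ_n-\gamma Pe_ne_n^TP+Q=0
\end{equation}
has a solution $P=P^T>0$. Given $T>0$ and $\epsilon>0$, let $V(x)=x^TPx$ and
\[
\cS_{\epsilon/2}=\{V\leq\epsilon/2\},\qquad \cS_\epsilon=\{V<\epsilon\},\qquad T_1=\inf\{t\geq0: x(t)\in\cS_{\epsilon/2}\}.
\]
Goals (i)--(iii) mean that, for every $x_0$ and every bounded $f$, one has $T_1<T$, $x(t)\in\cS_\epsilon$ for all $t\geq T_1$, and $v$ is bounded and continuous.

Some control authority is needed on every time scale. Put
\[
m_\beta(h)=\inf_{t\geq0}\int_t^{t+h}|\beta| .
\]

\begin{prop}\label{prop:authority}
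Suppose that $m_\beta(h)=0$ for some $h>0$, and let $T\leq h/2$. There is a constant $f$ for which no bounded measurable $v$, causal or not, keeps $x(t)$ in $\cS_\epsilon$ for all $t\geq T$.
\end{prop}

The function $m_\beta$ ignores the sign of $\beta$. To account for cancellations, define for $h>0$ and $\lambda\geq0$
\begin{equation}\label{eq:E}
E_\beta(h,\lambda)=\inf_{t\geq0}\ \max_{\cJ\subset[t,t+h]}\left(\Big|\int_\cJ\beta\Big|-\lambda\int_\cJ|\beta|\right),
\end{equation}
where $\cJ$ ranges over closed intervals, possibly of length zero. Thus $E_\beta(h,0)$ is the least oscillation of the primitive of $\beta$ over a window of length $h$. The function $E_\beta$ is nonincreasing in $\lambda$, and
\begin{equation}\label{eq:compare}
E_\beta(h,\lambda)\geq E_\beta(h,0)-\bar\beta\lambda h .
\end{equation}

\begin{defn}
Let $\rho:(0,1]\to[0,\infty)$ and $\omega:(0,1]\to(0,\infty)$ be arbitrary functions. The class $\cB(\rho,\omega)$ consists of the bounded measurable $\beta$ such that
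\[
E_\beta(h,\rho(h))\geq\omega(h)\quad\text{for all sufficiently small }h>0.
\]
How small $h$ must be may depend on $\beta$ and is unknown.
\end{defn}

The condition concerns one subinterval of each window. The position and length of that subinterval, and the prevailing sign on it, are unknown. To state when a class cannot be controlled, we fix a wide notion of feedback.

\begin{defn}\label{def:causal}
A \emph{causal controller} assigns to each continuous path $x:\R_+\to\R^n$ a lifetime $\tau(x)\in(0,\infty]$ and a right-continuous signal $v[x]:[0,\tau(x))\to\R$ that is bounded on compact subintervals. It is required that, whenever $t<\tau(x)$ and $\tilde x=x$ on $[0,t]$, one has $t<\tau(\tilde x)$ and $v[\tilde x]=v[x]$ on $[0,t]$. The controller is \emph{defined at time $t$} if $t<\tau(x)$, which depends only on $x|_{[0,t]}$.

A \emph{closed-loop solution} on $[0,t_f)$ is a path along which the controller is defined at every $t<t_f$ and which satisfies \eqref{eq:plant} with $v=v[x]$. The controller \emph{succeeds for $\beta$} if, for every $x_0$ and every bounded $f$, a closed-loop solution exists, each one extends to a closed-loop solution on $\R_+$, and each of these satisfies $x(t)\in\cS_\epsilon$ for $t\geq T$.
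\end{defn}

The definition allows unlimited memory, delays, sampling, logic and singular gains. It does not include randomized controllers or ideal sliding modes. Success in this sense asks for less than (i)--(iii). The next result shows that it may fail although full control authority is present at all times.

\begin{prop}\label{prop:obstruction}
For every causal controller there is a measurable $\beta$ with
\[
\tfrac23\leq|\beta(t)|\leq\tfrac43\quad(t\geq0),\qquad \lim_{h\to0}\frac{E_\beta(h,0)}{h^2}=\infty,
\]
for which the controller does not succeed.
\end{prop}

Informally, the scale $h^2$ results from two effects.
\begin{itemize}
\item An input of size $U$ can be turned against the controller, and then expels the state in a time $h$ of order $1/U$.
\item While this input is applied, a change of order $1/U$ in $\beta$ looks like a bounded perturbation. A drift of order $h/U$, that is $h^2$, in the primitive of $\beta$ is therefore invisible.
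\end{itemize}
The design below shows that any prescribed margin above this scale is enough.

\section{Control design and main result}\label{sec:main}

The controller has two parts, both active from $t=0$:
\begin{itemize}
\item a nominal model, which reaches the target on time and reduces the problem to keeping one scalar variable in $(-1,1)$;
\item a barrier-type feedback, which enforces this scalar constraint without using the sign of $\beta$.
\end{itemize}

\subsection{Predefined time reaching}

Let $G=\int_0^{T/2}e^{-J_nt}e_ne_n^Te^{-J_n^Tt}\,dt$, which is positive definite by controllability. The nominal model is
\begin{equation}\label{eq:model}
\dot\xi=J_n\xi+e_n\nu,\quad\xi(0)=x_0,\qquad
\nu=\begin{cases}
-e_n^Te^{-J_n^Tt}G^{-1}x_0\,\mathbf 1_{[0,T/2]}(t),& t<T_1,\\[2pt]
-\frac\gamma2e_n^TP\xi,& t\geq T_1 .
\end{cases}
\end{equation}
With $\alpha=\lambda_{\min}(Q)/\lambda_{\max}(P)$, define
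\begin{equation}\label{eq:s}
s=\frac{e_n^TP(x-\xi)}{\Delta\,e_n^TPe_n},\qquad
\Delta=\frac{\sqrt\epsilon}{8}\Big(\|e_n\|_P+\frac2\alpha\|J_ne_n\|_P\Big)^{-1}.
\end{equation}
This variable is continuous, also at $T_1$.

\begin{lem}\label{lem:reach}
Let $x$ solve \eqref{eq:plant} on $[0,t_f)$ for a locally integrable $v$, and suppose that $|s|<1$ on $[0,t_f)$.
\begin{enumerate}
\item[(a)] The signals $x$ and $\xi$ are bounded, and
\begin{equation}\label{eq:scalar}
\dot s=\beta(t)v/\Delta+d(t),\qquad s(0)=0,\qquad |d(t)|\leq D,
\end{equation}
where $D$ depends only on $M$, $x_0$, $T$, $\epsilon$, $\gamma$ and $Q$.
\item[(b)] If $t_f=\infty$, then $T_1\leq T/2$ and $x(t)\in\cS_\epsilon$ for all $t\geq T_1$.
\end{enumerate}
\end{lem}

\subsection{Barrier function on an envelope}

The design parameters are a sequence $c_k\geq1$ and a nondecreasing sequence $K_k\geq1$, $k\geq1$. Consider the disjoint bands
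\[
\cR_k=\big[1-4^{-k},\,1-\tfrac12 4^{-k}\big]\subset[\tfrac34,1).
\]
Let $c,K:[0,1)\to[1,\infty)$ be the continuous functions that equal $c_k$ and $K_k$ on $\cR_k$, are affine between consecutive bands, and are constant on $[0,3/4]$. For the sequences used below they tend to infinity at $1$, so they are barrier functions.

The feedback has two states, an envelope $r$ and a phase $\theta$, with $r(0)=1/2$ and $\theta(0)=0$. On the open set $\{|s|<r<1\}$ put
\[
z=r-|s|,\qquad q=K(r)^2z,\qquad \sigma=\sat\big(K(r)^3\sin\theta\big),
\]
and define
\begin{equation}\label{eq:control}
\begin{aligned}
v&=\Delta\,q\,\sigma\,\sat(4s),\\
\dot r&=c(r)+\frac1q-K(r)\big(z-\tfrac14\big)_+,\\
\dot\theta&=\frac{K(r)}{q}.
\end{aligned}
\end{equation}
The phase may be stored modulo $2\pi$.

When the sign $\sigma$ is wrong, the gap $z$ closes. This reduces the amplitude $q$ and speeds up the phase, so the sign is soon reversed. When the sign is right, the gap opens, the amplitude grows and the phase slows down. A wide gap makes the envelope contract. The next lemma states that the envelope can cross a band only if the excitation is poor.

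\begin{lem}\label{lem:barrier}
There are constants $\kappa,H,C>0$, depending only on $\bar\beta$ and $D$, with the following property. Every solution of \eqref{eq:scalar}--\eqref{eq:control} on $[0,t_f)$ with $|s|<r<1$ satisfies $q\geq\kappa$. If moreover some index $k$ satisfies
\begin{equation}\label{eq:band}
c_k\geq2H\quad\text{and}\quad E_\beta\Big(h_k,\frac{2H}{c_k}\Big)>C\,\frac{c_k+\ln K_k}{K_k},\qquad\text{where } h_k=\frac{4^{-k-1}}{c_k},
\end{equation}
then $r<1-\frac124^{-k}$ on $[0,t_f)$.
\end{lem}

\subsection{Main Result}

\begin{thm}\label{thm:main}
Let $n\geq1$, $T>0$, $\epsilon>0$ and the functions $\rho\geq0$, $\omega>0$ be given. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\displaystyle\limsup_{h\to0}\Big(\frac{\rho(h)}{h}+\frac{\omega(h)}{h^2}\Big)=\infty$.
\item[(b)] There are sequences $c_k$ and $K_k$, depending only on $\rho$ and $\omega$, such that the following holds for every $\beta\in\cB(\rho,\omega)$, every bounded measurable $f$ and every $x_0\in\R^n$. The closed loop \eqref{eq:plant}, \eqref{eq:model}, \eqref{eq:s}, \eqref{eq:control} has a unique solution on $\R_+$. It reaches $\cS_{\epsilon/2}$ at a time $T_1\leq T/2$ and stays in $\cS_\epsilon$ for all $t\geq T_1$. The gains $c(r)$ and $K(r)$ are bounded along it, and $v$ is bounded and globally Lipschitz in $t$.
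\item[(c)] Some causal controller succeeds for every $\beta\in\cB(\rho,\omega)$.
\end{enumerate}
\end{thm}

\begin{proof}
Steps A and B prove (a)$\Rightarrow$(b). Steps C and D prove (b)$\Rightarrow$(c) and (c)$\Rightarrow$(a).

\emph{A) Choice of the gains.} By (a), there are $h_k\in(0,8^{-k-1}]$ with $\rho(h_k)/h_k+\omega(h_k)/h_k^2\geq8^k$. Set $c_k=4^{-k-1}/h_k\geq2^{k+1}$, and choose $K_k\geq1$ nondecreasing with
\[
\frac{c_k+\ln K_k}{K_k}\leq\frac{\omega(h_k)}{k}.
\]
Fix $\beta\in\cB(\rho,\omega)$, $f$ and $x_0$. Take $D$ from Lemma~\ref{lem:reach} and $\kappa,H,C$ from Lemma~\ref{lem:barrier}, and put $\lambda_k=2H/c_k=8H4^kh_k$. Let $k>2C$ be so large that $E_\beta(h_k,\rho(h_k))\geq\omega(h_k)$ and $2^k\geq32H(1+\bar\beta)$. Then $c_k\geq2H$.

If $\rho(h_k)\geq8^kh_k/2$, then $\lambda_k\leq\rho(h_k)$, so $E_\beta(h_k,\lambda_k)\geq\omega(h_k)$. Otherwise $\omega(h_k)\geq8^kh_k^2/2\geq2\bar\beta\lambda_kh_k$, and \eqref{eq:compare} with $E_\beta(h_k,0)\geq\omega(h_k)$ gives $E_\beta(h_k,\lambda_k)\geq\omega(h_k)/2$. In both cases \eqref{eq:band} holds.

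\emph{B) Consequences of \eqref{eq:band}.} Before and after the single switch in \eqref{eq:model}, the closed-loop vector field is measurable in $t$. On $\{|s|<r<1\}$ it is locally bounded and locally Lipschitz in the state, uniformly in $t$. Hence there is a unique maximal solution, on some interval $[0,t_f)$. By Lemmas~\ref{lem:reach}(a) and~\ref{lem:barrier}, $x$ and $\xi$ are bounded and
\[
r\leq r^*:=1-\tfrac124^{-k},\qquad \kappa\leq q\leq K_k^2,\qquad z\geq\kappa/K_k^2 .
\]
Since $c$ and $K$ are bounded on $[0,r^*]$, the derivatives $\dot s$, $\dot r$, $\dot\theta$ are bounded. If $t_f$ were finite, the solution would stay in a compact subset of the domain, contradicting maximality. So $t_f=\infty$, and Lemma~\ref{lem:reach}(b) gives the claims on $x$. As $K$ is Lipschitz on $[0,r^*]$, the three factors $q$, $\sigma$, $\sat(4s)$ are bounded and globally Lipschitz in $t$. The same is then true of $v$.

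\emph{C) The controller is causal.} For any continuous path $x$, equations \eqref{eq:model}--\eqref{eq:s} with $x_0=x(0)$ determine a continuous $s$ causally, with $s(0)=0$. Let $\tau(x)$ be the maximal existence time of the unique solution $(r,\theta)$ of \eqref{eq:control} in $\{|s(t)|<r<1\}$. This is a causal controller in the sense of Definition~\ref{def:causal}. Its closed-loop solutions are restrictions of the solution in (b), so it succeeds for every $\beta\in\cB(\rho,\omega)$.

\emph{D) Necessity.} If (a) fails, there is $A$ with $\rho(h)\leq Ah$ and $\omega(h)\leq Ah^2$ for small $h$. Given a causal controller, take $\beta$ from Proposition~\ref{prop:obstruction}. By \eqref{eq:compare},
\[
E_\beta(h,\rho(h))\geq E_\beta(h,0)-\tfrac43Ah^2\geq Ah^2\geq\omega(h)
\]
for small $h$. So $\beta\in\cB(\rho,\omega)$, and the controller does not succeed for it.
\end{proof}

For power laws, the exponents need not be known.

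\begin{cor}\label{cor:explicit}
With $c_k=2^{k^2}$ and $K_k=2^{k^3}$, the conclusions of Theorem~\ref{thm:main}(b) hold for every $\beta$ that belongs to $\cB(h^a,h^p)$ for some $a\in(0,1)$ and some $p>0$. In particular they hold whenever $E_\beta(h,\frac12)\geq\eta h^p$ for some $\eta,p>0$ and all small $h$.
\end{cor}

\begin{proof}
Here $h_k=2^{-k^2-2k-2}$. For large $k$ we have $2H/c_k\leq h_k^a$, because $a<1$, and $h_k^p>C(c_k+\ln K_k)/K_k$. Thus \eqref{eq:band} holds and Step B applies. Under the last hypothesis, $\beta\in\cB(h^{1/2},h^{p+1})$.
\end{proof}

Under mild regularity, the obstruction in Proposition~\ref{prop:authority} is the only one.

\begin{cor}\label{cor:regular}
Let $\beta$ be bounded and measurable, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] There is $N$ such that each interval of length one is a union of at most $N$ intervals, on each of which $\beta\geq0$ a.e.\ or $\beta\leq0$ a.e.
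\item[(b)] $\displaystyle\varpi(\delta):=\sup_{t\geq0,\ 0\leq\eta\leq\delta}\int_t^{t+1}|\beta(t'+\eta)-\beta(t')|\,dt'$ tends to zero as $\delta\to0$.
\end{enumerate}
Then goals (i)--(iii) can be met for all $T,\epsilon>0$ if and only if $m_\beta(h)>0$ for all $h>0$. The design uses only a positive lower bound for the function $m_\beta$ and, in case (b), an upper bound for $\varpi$ that tends to zero.
\end{cor}

Case (a) includes all nonnegative coefficients. Case (b) includes uniformly continuous coefficients and, by continuity of translations in $L^1$, all periodic ones. For periodic $\beta$ the infimum defining $m_\beta$ is attained, so the criterion says that $\beta$ does not vanish a.e.\ on any interval.

\begin{rem}
The bound on $v$ depends on $\beta$, $M$ and $x_0$, and may be very large. The controller keeps probing both signs even when $\beta$ is constant. No claim is made about measurement noise, sampling or saturation.
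\end{rem}

\section{Examples}\label{sec:examples}

The examples are analytical. The first three are all covered by the one controller of Corollary~\ref{cor:explicit}.

\subsection{Coefficients bounded away from zero}
If $|\beta-1|\leq\varepsilon_b<1$, then $E_\beta(h,\frac12)\geq(1-\varepsilon_b)h/2$. This recovers the conclusion of the main theorem of \cite{Estrada}, with $\gamma$ independent of $\varepsilon_b$ and with no jump in the control. More generally, if $|\beta|\geq\underline\beta>0$ and condition (a) of Corollary~\ref{cor:regular} holds, then $E_\beta(h,\frac12)\geq\underline\beta h/(2N)$ for $h\leq1$. Neither $\underline\beta$ nor $N$ has to be known.

\subsection{Coefficients that cross or touch zero}
Let $\beta\not\equiv0$ be periodic and real analytic, for instance $\sin t$ or $1+\cos t$. It has finitely many zeros per period, of order at most some $l$. A window of small length $h$ contains a subinterval of length $h/4$ at distance at least $h/4$ from all zeros. There $\beta$ has one sign and $|\beta|\geq\eta h^l$, with $\eta>0$ independent of the window. Hence $E_\beta(h,\frac12)\geq\eta h^{l+1}/8$. The period, amplitude, phase and order $l$ may all be unknown.

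\subsection{Coefficients that are arbitrary most of the time}
For $0<\eta<1$, let
\[
\mathcal W=\bigcup_{j\geq1}\bigcup_{i\geq0}\big[i2^{-j},\,i2^{-j}+\eta4^{-j}\big].
\]
This set occupies at most a fraction $\eta$ of each unit interval. Let $\beta=1$ on $\mathcal W$, and let $\beta$ be any bounded measurable function elsewhere, for instance $0$ or $-100$. Given $h\leq1$, choose $j$ with $h/4<2^{-j}\leq h/2$. Every window of length $h$ contains one of the intervals of length $\eta4^{-j}$, so $E_\beta(h,\frac12)\geq\eta h^2/32$.

\subsection{Sign reversals in every interval, and the threshold}
Let $\mathcal M$ be a periodic measurable set such that both $\mathcal M$ and its complement meet every interval in positive measure. Let $\beta=1$ on $\mathcal M$ and $\beta=-1$ elsewhere. This coefficient reverses sign infinitely often in every interval, and Corollary~\ref{cor:regular}(b) provides a controller for it.

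For power laws, Theorem~\ref{thm:main} shows that $\cB(0,h^p)$ admits a controller if and only if $p<2$. For $p\geq2$, the class $\cB(h^a,h^p)$ admits one if and only if $a<1$. Thus the restriction on $a$ in Corollary~\ref{cor:explicit} cannot be relaxed. These are statements about whole classes: a single coefficient may belong to classes on both sides of the threshold.

\section{Conclusion}\label{sec:conclusion}

Predefined-time confinement of a perturbed chain of integrators does not require a control coefficient of fixed sign, or one bounded away from zero. For the excitation classes $\cB(\rho,\omega)$, deterministic causal feedback achieves it exactly when $\rho(h)/h+\omega(h)/h^2$ is unbounded at zero, and then a bounded Lipschitz control suffices. Multi-input systems and the least possible control amplitude remain to be studied.

\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:authority}}

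Let $X$ bound $|x_n|$ on $\cS_\epsilon$, and take $f\equiv M>4X/h$. If a bounded $v$ kept $x$ in $\cS_\epsilon$ on $[T,\infty)$, then for every $t\geq0$
\[
2X\geq x_n(t+h)-x_n(t+h/2)\geq\frac{Mh}2-\|v\|_\infty\int_t^{t+h}|\beta| .
\]
The last integral can be made arbitrarily small, which contradicts the choice of $M$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:obstruction}}

If the controller does not succeed for $\beta\equiv1$, this coefficient proves the claim, since $E_\beta(h,0)=h$. Assume therefore that it succeeds for $\beta\equiv1$. We construct a path along which the controller breaks down, and then a coefficient that produces this path.

\medskip\noindent\textbf{Step 1. The path.}
Fix on $[0,T]$ the restriction of a global closed-loop solution for $\beta\equiv1$, $f\equiv0$, $x_0=0$. Call a locally absolutely continuous continuation $x$ to $[0,t_f)$, $t_f>T$, \emph{hostile} if the controller is defined at every $t<t_f$ and, with $v=v[x]$,
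\begin{equation}\label{eq:hostile}
\dot x_i=x_{i+1}\quad(i<n),\qquad 1\leq\dot x_n-|v|\leq3\qquad\text{a.e.\ on }[T,t_f).
\end{equation}
Suppose that a path is given on $[0,t]$ and the controller is defined at $t$. Continue the path by $\dot x_i=x_{i+1}$ and the constant value $\dot x_n=|v(t)|+2$. By causality, the lifetime of the continued path exceeds $t$ and $v(t)$ is unchanged. By right-continuity, the relations \eqref{eq:hostile} hold on some interval $[t,t+\delta)$.

Taking $t=T$ shows that hostile paths exist. The union of a chain of hostile paths, ordered by extension, is hostile. By Zorn's lemma there is a maximal one, $x$, defined on some $[0,t^*)$.

For $T<t<t^*$, the signal $v$ is bounded on $[0,t]$. So $x|_{[0,t)}$ is a closed-loop solution for $\beta\equiv1$ and the bounded perturbation $(\dot x_n-v)\mathbf 1_{[T,t)}$. Success for $\beta\equiv1$ gives $x\in\cS_\epsilon$ on $[T,t^*)$. Put $W=1+|v|$. Since $x_n$ is bounded and $\dot x_n\geq W\geq1$,
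\[
t^*<\infty,\qquad \Sigma:=\int_T^{t^*}W<\infty .
\]
By \eqref{eq:hostile}, $x$ extends absolutely continuously to $[0,t^*]$. The controller is not defined at $t^*$ along this path, for otherwise the continuation above would contradict maximality.

It now suffices to find $\beta$ as in the statement, and a bounded $f$, for which $x$ solves \eqref{eq:plant} on $[0,t^*)$. That closed-loop solution has no extension to $\R_+$.

\medskip\noindent\textbf{Step 2. The coefficient.}
For $j\geq1$, divide $[T,t^*)$ into $8^j$ consecutive half-open intervals $Z$ with $\int_ZW=\Sigma8^{-j}$. Call them the cells of generation $j$. Each is the union of eight cells of the next generation, and $0<|Z|\leq\Sigma8^{-j}$.

On $[T,t^*)$, let $\beta_0=1$ where $v\geq0$ and $\beta_0=-1$ elsewhere. On each cell $Z$ of generation $j$, put
\[
\beta_j=\beta_{j-1}\pm\frac{4^{-j}}{W},
\]
with the plus sign if $\int_Z\beta_{j-1}\geq0$ and the minus sign otherwise. Then $|\int_Z\beta_j|\geq4^{-j}\int_ZW^{-1}$. The $\beta_j$ converge uniformly to a measurable $\beta$ with
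\begin{equation}\label{eq:tail}
|\beta-\beta_j|\leq\frac{4^{-j}}{3W}\qquad(j\geq0).
\end{equation}
The case $j=0$ gives $2/3\leq|\beta|\leq4/3$. It also shows that
\[
f:=\dot x_n-\beta v=(\dot x_n-|v|)-(\beta-\beta_0)v
\]
satisfies $|f|\leq4$ a.e. Outside $[T,t^*)$ set $\beta=1$ and $f=0$. Then $x$ solves \eqref{eq:plant} on $[0,t^*)$.

For a cell $Z$ of generation $j$, \eqref{eq:tail} and the Cauchy--Schwarz inequality $|Z|^2\leq\int_ZW\int_ZW^{-1}$ give
\begin{equation}\label{eq:cell}
\Big|\int_Z\beta\Big|\geq\frac23\,4^{-j}\int_ZW^{-1}\geq\frac{2}{3\Sigma}\,2^j|Z|^2 .
\end{equation}

\medskip\noindent\textbf{Step 3. Excitation of an arbitrary window.}
Let $I\subset\R_+$ be a closed interval of length $h$, and let $\mu=\max_{\cJ\subset I}|\int_\cJ\beta|$. If $I\cap[0,T)$ or $I\cap[t^*,\infty)$ has length at least $h/3$, then $\mu\geq h/3$. Otherwise $I'=I\cap[T,t^*)$ has length at least $h/3$.

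Consider the cells contained in $I'$ that are maximal under inclusion. They cover the interior of $I'$, because cell lengths tend to zero. At most $16$ of them belong to any one generation. Indeed, generation one has eight cells. In a later generation, the parent of a maximal cell meets $I'$ without being contained in it, and at most two cells of a generation do so.

Let $j(h)$ be the first generation that has a cell of length at most $h$. Each generation has finitely many cells, all of positive length, so $j(h)\to\infty$ as $h\to0$. A cell $Z\subset I'$ has generation $j\geq j(h)$, and $|Z|\leq(3\Sigma\mu/2)^{1/2}2^{-j/2}$ by \eqref{eq:cell}. Therefore
\[
\frac h3\leq16\Big(\frac{3\Sigma\mu}2\Big)^{1/2}\sum_{j\geq j(h)}2^{-j/2}\leq64\Big(\frac{3\Sigma\mu}2\Big)^{1/2}2^{-j(h)/2}.
\]
Hence $\mu\geq2^{j(h)-16}h^2/\Sigma$. Taking the infimum over $I$,
\[
\frac{E_\beta(h,0)}{h^2}\geq\min\Big\{\frac1{3h},\ \frac{2^{j(h)-16}}{\Sigma}\Big\},
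\]
and the right-hand side tends to infinity as $h\to0$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:reach}}

Let $\xi^0$ be the solution of \eqref{eq:model} when the first expression for $\nu$ is used for all $t$. Variation of constants gives $\xi^0(T/2)=e^{J_nT/2}(x_0-GG^{-1}x_0)=0$, so $\xi^0=0$ on $[T/2,\infty)$. Up to $T_1$ we have $\xi=\xi^0$. After $T_1$, \eqref{eq:are} gives $\frac d{dt}V(\xi)=-\xi^TQ\xi\leq0$. Thus $\|\xi\|_P\leq\max_t\|\xi^0(t)\|_P$, and $\xi$ and $\nu$ have bounds that do not depend on $T_1$, $t_f$ or $v$.

Put $y=x-\xi-\Delta se_n$. Then $y(0)=0$, and $e_n^TPy=0$ by \eqref{eq:s}. Moreover, $\dot y$ equals $J_ny+\Delta sJ_ne_n$ plus a multiple of $e_n$. Using \eqref{eq:are} and $|s|<1$,
\[
\frac d{dt}\|y\|_P^2=-y^TQy+2\Delta s\,y^TPJ_ne_n\leq-\alpha\|y\|_P^2+2\Delta\|J_ne_n\|_P\|y\|_P .
\]
Hence $\|y\|_P\leq2\Delta\|J_ne_n\|_P/\alpha$, and the choice of $\Delta$ yields
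\begin{equation}\label{eq:tube}
\|x-\xi\|_P\leq\|y\|_P+\Delta\|e_n\|_P\leq\sqrt\epsilon/8 .
\end{equation}
Differentiating $s$ gives \eqref{eq:scalar} with
\[
d=\frac1\Delta\Big(f-\nu+\frac{e_n^TPJ_n(x-\xi)}{e_n^TPe_n}\Big),
\]
which is bounded as claimed. This proves (a).

If $T_1>T/2$, then $\xi(T/2)=0$, and \eqref{eq:tube} gives $V(x(T/2))\leq\epsilon/64$, contradicting the definition of $T_1$. So $T_1\leq T/2$. For $t\geq T_1$, two uses of \eqref{eq:tube} and the monotonicity of $V(\xi)$ give
\[
\|x(t)\|_P\leq\|\xi(T_1)\|_P+\frac{\sqrt\epsilon}8\leq\Big(\frac1{\sqrt2}+\frac14\Big)\sqrt\epsilon<\sqrt\epsilon .
\]
This proves (b). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:barrier}}

Set $\kappa=1/(4+\bar\beta+D)$ and $H=D+1/\kappa$, and write $g=K(r)(z-\frac14)_+$.

\medskip\noindent\textbf{Step 1. Lower bound on $q$.}
Initially $q\geq1/2>\kappa$. On any interval where $q<\kappa$ we have $z\leq q<1/4$, so $g=0$ and $\dot r>1/\kappa$. Also $|\dot s|\leq\bar\beta q+D\leq\bar\beta+D$, so $\dot z\geq\dot r-|\dot s|>0$. As $K$ is nondecreasing, $q=K(r)^2z$ increases on such an interval. By continuity, $q$ never falls below $\kappa$.

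\medskip\noindent\textbf{Step 2. A crossing of the band.}
Let $c_k\geq2H$, and suppose that $r$ reaches the upper end of $\cR_k$, for the first time at $t_b<t_f$. We show that the second inequality in \eqref{eq:band} then fails.

Let $t_a$ be the last time before $t_b$ at which $r$ is at the lower end of $\cR_k$. On $[t_a,t_b]$ we have $r\in\cR_k$, so the gains are constant. Write $c=c_k$, $K=K_k$ and $h=h_k\leq1$. The band has width $2ch$ and $\dot r\leq c+1/\kappa\leq2c$. Hence $I=[t_a,t_a+h]$ is contained in $[t_a,t_b]$.

Integrating the equation for $r$ over $I$ and using $r(t_a+h)\geq r(t_a)$ gives the first of the bounds
\begin{equation}\label{eq:g}
\int_Ig\leq2ch\leq1,\qquad \int_I\frac gq\leq\frac4{K^2}.
\end{equation}
The second follows because $q\geq K^2/4$ wherever $g>0$.

Put $\chi=\min\{1,4|s|\}$ and $\phi=1/q-\sgn(s)d$, so that $|\phi|\leq H$. Since $\frac d{dt}|s|=\sgn(s)\dot s$ a.e.,
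\[
\dot z=c+\phi-g-\beta q\sigma\chi .
\]
Let $\ell=-K^{-2}\ln z$, so that $\dot\ell=-\dot z/q$. From $\kappa/K^2\leq z<1$ we get $0\leq\ell\leq L:=K^{-2}\ln(K^2/\kappa)$. Dividing by $q$,
\begin{equation}\label{eq:identity}
\beta\sigma\chi=\dot\ell+\frac{c+\phi-g}{q}\qquad\text{a.e.\ on }I.
\end{equation}
Fix a closed interval $\cJ\subset I$ and put $R=\int_\cJ q^{-1}\leq1/\kappa$. On $\cJ$ the phase $\theta$ increases by exactly $KR$.

\medskip\noindent\textbf{Step 3. Integration of \eqref{eq:identity}.}
Integrating over $\cJ$ and using \eqref{eq:g} gives $(c-H)R\leq\int_\cJ|\beta|+L+4K^{-2}$. Since $H/(c-H)\leq2H/c\leq1$,
\begin{equation}\label{eq:R}
HR\leq\frac{2H}c\int_\cJ|\beta|+L+\frac4{K^2}.
\end{equation}

\medskip\noindent\textbf{Step 4. Integration of \eqref{eq:identity} against $\sigma$.}
On $\cJ$ we have $\sigma=\psi(\theta)$ with $\psi(\theta)=\sat(K^3\sin\theta)$. The function $\psi$ has total variation $4$ per period. So the total variation of $\sigma$ on $\cJ$ is at most $4(KR/(2\pi)+1)\leq K/\kappa+4$, and integration by parts gives
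\[
\Big|\int_\cJ\sigma\dot\ell\Big|\leq L\Big(6+\frac K\kappa\Big).
\]
Next, $0\leq\psi\leq1$ on $[0,\pi]$ and $\psi(\theta+\pi)=-\psi(\theta)$. Hence the primitive $\int_0^\theta\psi$ takes values in $[0,\pi]$, and
\[
\Big|\int_\cJ\frac{c\,\sigma}q\Big|=\frac cK\Big|\int_\cJ\psi(\theta)\dot\theta\Big|\leq\frac{\pi c}K .
\]
Finally $|\int_\cJ\sigma\phi/q|\leq HR$. Together with \eqref{eq:g} and \eqref{eq:identity}, these bounds yield
\begin{equation}\label{eq:weighted}
\Big|\int_\cJ\beta\sigma^2\chi\Big|\leq HR+L\Big(6+\frac K\kappa\Big)+\frac{\pi c}K+\frac4{K^2}.
\end{equation}

\medskip\noindent\textbf{Step 5. Removal of the weight $\sigma^2\chi$.}
Where $\chi<1$, we have $|s|<1/4$ and $r\geq3/4$, so $z>1/2$ and $g>K/4$. By \eqref{eq:g}, this part of $\cJ$ has measure at most $4/K$.

Where $|\sigma|<1$, we have $|\sin\theta|<K^{-3}$. In a phase interval of length $\pi$, this set has measure $2\arcsin K^{-3}\leq\pi K^{-3}$. The range of $\theta$ on $\cJ$ is covered by at most $KR/\pi+1$ such intervals, and $\dot\theta=1/(Kz)\geq1/K$. So this part of $\cJ$ has measure at most $K(KR+\pi)K^{-3}\leq(1/\kappa+\pi)/K$.

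On the rest of $\cJ$, $\sigma^2\chi=1$. Therefore
\begin{equation}\label{eq:weight}
\Big|\int_\cJ\beta(1-\sigma^2\chi)\Big|\leq\frac{\bar\beta(4+\pi+1/\kappa)}K .
\end{equation}

Combining \eqref{eq:R}, \eqref{eq:weighted} and \eqref{eq:weight},
\[
\Big|\int_\cJ\beta\Big|-\frac{2H}c\int_\cJ|\beta|
\leq L\Big(7+\frac K\kappa\Big)+\frac{\pi c}K+\frac8{K^2}+\frac{\bar\beta(4+\pi+1/\kappa)}K .
\]
Since $c,K\geq1$ and $L=K^{-2}(2\ln K+\ln(1/\kappa))$, the right-hand side is at most $C(c+\ln K)/K$, with $C$ depending only on $\kappa$ and $\bar\beta$. This holds for every $\cJ\subset I$, and $|I|=h_k$. Hence $E_\beta(h_k,2H/c_k)\leq C(c_k+\ln K_k)/K_k$, contrary to \eqref{eq:band}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:regular}}

Necessity is Proposition~\ref{prop:authority}. For sufficiency, let $0<m(h)\leq m_\beta(h)$ on $(0,1]$. The choice $\rho\equiv1/2$ satisfies condition (a) of Theorem~\ref{thm:main} for every $\omega>0$. So it is enough to find $\omega>0$, built from the stated data, with $\beta\in\cB(\frac12,\omega)$. Let $I$ be a window of length $h\leq1$.

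In case (a), $I$ contains an interval $\cJ$ with $|\int_\cJ\beta|=\int_\cJ|\beta|\geq m(h)/N$. Hence $E_\beta(h,\frac12)\geq m(h)/(2N)\geq hm(h)$ for $h\leq1/(2N)$. Take $\omega(h)=hm(h)$, which does not involve $N$.

In case (b), choose an integer $N(h)$ such that $\delta=h/N(h)$ satisfies $\varpi(\delta)\leq m(h)/8$. Divide $I$ into $N(h)$ intervals $\cJ$ of length $\delta$, and let $\beta_\cJ$ be the mean of $\beta$ on $\cJ$. Then
\[
\int_\cJ|\beta|-\Big|\int_\cJ\beta\Big|\leq\int_\cJ|\beta-\beta_\cJ|\leq\frac2\delta\int_0^\delta\!\!\int_\cJ|\beta(t+\eta)-\beta(t)|\,dt\,d\eta .
\]
Summing over the pieces,
\[
\sum_\cJ\Big(\Big|\int_\cJ\beta\Big|-\frac12\int_\cJ|\beta|\Big)\geq\frac12\int_I|\beta|-2\varpi(\delta)\geq\frac{m(h)}4 .
\]
One of the terms is therefore at least $\omega(h):=m(h)/(4N(h))$. \hfill$\square$

\end{document}
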